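\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\qedsymbol}{\hfill$\blacksquare$\medskip}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\title{Minimax Rates for Robust On-line Completion of Bounded Matrices\\ on Arbitrary Graphs, up to Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much a known graph on the rows helps in completing a low-rank matrix. The unknown matrix has rank at most $r$, bounded entries, and columns of bounded Laplacian energy. The data are independent bounded noisy ratings, of which an adversary may replace $k$ per column before the entries are sampled at random. For every weighted graph and uniform sampling, we express the minimax squared error as a sum of three terms, which account for the subspace, the coefficients and the outliers. The first two are values of semidefinite programs, and the third is a Nash profile of the graph. The upper and lower bounds agree up to universal constants, except for a factor $\log(2r)$ in the coefficient term. No condition is placed on the eigenvalues or eigenvectors of the Laplacian, or on the coherence of the matrix. We also give a polynomial-time online algorithm which, given the parameters of the model, attains this rate up to polylogarithmic factors. Without outliers, it remains optimal up to such factors when each row has its own sampling probability, which may be zero.
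\end{abstract}

\section{INTRODUCTION}
Large tables of data are seldom complete or clean. A recommender system sees a few noisy ratings for each item, and some of those ratings are fraudulent. Two kinds of structure make it possible to fill in such a table. One is \emph{low rank}: a few hidden factors explain all the columns. The other is a \emph{graph} on the rows, such as a social network on the users, along whose edges the entries vary little. In the \emph{on-line} version of the problem the columns arrive one after another, and each has to be completed before the next is seen.

Chouvardas, Abdullah, Claude and Draief \cite{source} combined these ingredients and asked whether, and how, the graph helps. Their experiments show gains, and their theory concerns stationarity of the iterates. It does not say how close the reconstruction is to the truth, or how close it could be. One would like to be handed a graph and to read off how many observations it saves and how well it protects against outliers. Real networks have hubs, small communities and nearly isolated nodes, so the answer should not depend on the graph resembling a grid. This paper gives such an answer for bounded noisy ratings.

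\subsection{RELATED WORK}
The Laplacian-regularized batch problem appears in \cite{kalofolias}, and the online scheme of \cite{source} follows the approach of Mardani, Mateos and Giannakis, see \cite{mardani}. Error bounds for particular graph-based estimators are given in \cite{rao,wang}, mistake bounds for entry-by-entry binary prediction in \cite{herbster}, and a recent numerical method in \cite{loucheur}. Without a graph, rates for robust completion are known up to logarithms \cite{klopp}.

The closest work is that of Koltchinskii and Rangel \cite{kr}, on symmetric low-rank kernels that are smooth on a graph. Their setting is batch and free of outliers, and their minimax bounds match up to logarithms under conditions on the eigenvalues and eigenvectors of the Laplacian. For a single signal, rates are known on grids \cite{sadhanala} and under a growth condition on the eigenvalues \cite{kirichenko}. For a single fully observed signal in Gaussian noise, the theory of Juditsky and Nemirovski \cite{jn} gives the risk up to a logarithm through a semidefinite program. Our programs are modeled on theirs.

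Several proof devices are borrowed. The batch estimator is a Le Cam--Birg\'e tournament \cite{birge} with tests clipped in the manner of Huber \cite{huber}; robust tournaments of this kind also appear in \cite{prasadan}. The lower bounds use the van Trees inequality \cite{gill}, Gaussian rounding as in the higher-order Cheeger inequality \cite{louis}, and the two-point contamination argument \cite{chen}. The online rule for enlarging a subspace is that of Karnin and Liberty \cite{karnin}, which we analyze with a determinant potential as in \cite{cohen}. The heat kernel estimate builds on Nash's method \cite{nash,goel}.

\subsection{OUR CONTRIBUTION}
We attach three numbers $\Phi$, $\Psi$ and $N$ to a weighted graph and the parameters of the problem. Under assumptions A1--A4 of Section \ref{sec:opt}, we prove the following.
\begin{itemize}
\item With uniform sampling, the batch minimax error per column lies between universal multiples of $\Phi+\Psi/\log(2r)+N$ and of $\Phi+\Psi+N$. For bounded rank this determines it up to constants on every graph.
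\item A polynomial-time online algorithm attains $\Phi+\Psi+N$ up to polylogarithmic factors. The columns need not follow any probabilistic model, and the memory does not grow with time.
\item Without outliers, the lower bound and the online upper bound hold for arbitrary row-dependent sampling probabilities. Non-uniform sampling was left aside in \cite{source}.
\item On some instances every online method loses a logarithmic factor against the batch rate.
\end{itemize}
To our knowledge, the constant-factor characterization for all graphs is new even for a single column. It shows that the Laplacian spectrum does not determine the rate. It also shows that low rank gives no protection against worst-case outliers, since $N$ depends only on the graph and on the number of outliers per column. Our bounds are for worst-case bounded noise, and we make no claim about exact recovery from noiseless data.

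\emph{Notation:} For vectors, $\Vert\cdot\Vert$, $\Vert\cdot\Vert_1$ and $\Vert\cdot\Vert_\infty$ are the usual norms. For matrices, $\Vert\cdot\Vert$ and $\Vert\cdot\Vert_F$ are the operator and Frobenius norms, and $\Vert F\Vert_{(r)}^2$ is the sum of the $r$ largest squared singular values of $F$ (all of them, if there are fewer than $r$). We write $\preceq$ for the semidefinite order, $e_i$ for the coordinate vectors, $\mathbf 1$ for the all-ones vector, and $a_+=\max\{a,0\}$. Scalar functions act on vectors entrywise. The letters $c,C$ denote positive universal constants whose values may change from line to line.

\section{MATRIX COMPLETION ON GRAPHS}
Fix integers $m\ge2$ and $1\le r\le n$, and put $\Lambda=\log(2mn)$. The rows are the vertices of an undirected graph, not necessarily connected, with weights $W_{ij}\ge0$ and Laplacian $L$. The energy of $x\in\Real^m$ is
\[
\En(x)=x^TLx=\sum_{i<j}W_{ij}(x_i-x_j)^2 .
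\]
We shall often use that $\En(\varphi(x))\le\En(x)$ for every $1$-Lipschitz $\varphi$. The admissible columns and matrices are
\[
\cK=\{x:\Vert x\Vert_\infty\le1,\ \En(x)\le1\},\qquad
\cX=\{X=[x_1,\dots,x_n]:\ x_t\in\cK,\ \operatorname{rank}X\le r\}.
\]
Any other positive bound on the energy can be absorbed into the weights.

Each entry of $X\in\cX$ has a noisy rating, which is observed with a probability $p_i$ that may depend on its row. Put $D=\diag(p_1,\dots,p_m)$, and assume $D\ne0$. Sampling is \emph{uniform} if $D=pI$. The matrices $xx^T$ with $x\in\cK$ belong to the compact convex set
\[
\cS=\{\Sigma\succeq0:\ \Sigma_{ii}\le1\ \text{for all }i,\ \tr(L\Sigma)\le1\}.
\]
The first two of our three quantities are
\begin{align}
\Phi&=\max\{\tr\Sigma:\ \Sigma\in\cS,\ D^{1/2}\Sigma D^{1/2}\preceq (r/n)I\},\label{eq:Phi}\\
\Psi&=\max\{\tr\Sigma:\ \Sigma\in\cS,\ D^{1/2}\Sigma D^{1/2}\preceq I,\ \tr(D\Sigma)\le r\}.\label{eq:Psi}
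\end{align}
They will be the costs, per column, of learning the subspace and of learning the coefficients. The choice $\Sigma=\mathbf 1\mathbf 1^T/m$ shows that $\Psi\ge1$. Under uniform sampling both are given by one profile of the graph:
\begin{equation}
\Theta(P)=\max\{\tr\Sigma:\Sigma\in\cS,\ \Sigma\preceq I/P\},\qquad
\Phi=\Theta(pn/r),\qquad \Psi=\min\{\Theta(p),\,r/p\}.\label{eq:Theta}
\end{equation}

\subsection{ONLINE MATRIX COMPLETION ON GRAPHS}
At time $t$ we form a vector $y_t\in\Real^m$. Its $i$-th entry is the rating divided by $\sqrt{p_i}$ if that rating is observed, and zero otherwise. The algorithm applies a fixed linear filter $F\in\Real^{m\times m}$ to $y_t$, and then projects onto a subspace learned from the stream. The graph enters through the filter, which is chosen to minimize
\begin{equation}
J(F)=\max_{\Sigma\in\cS}\tr\big((I-FD^{1/2})\Sigma(I-FD^{1/2})^T\big)
+\Vert F\Vert_{(r)}^2+\frac rn\Big(\Vert F\Vert_F^2+\max_{i:\,p_i>0}\frac{\Vert Fe_i\Vert^2}{p_i}\Big).\label{eq:J}
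\end{equation}
The first term bounds the squared bias on $\cK$, and the others control the noise. Dualizing the inner maximum turns this minimization into a semidefinite program. Low accuracy suffices: we only need $F$ and a number $\bar J$ such that
\begin{equation}
\max\{1,J(F)\}\le\bar J\le\min J+2.\label{eq:Jbar}
\end{equation}
The procedure is Algorithm \ref{alg:online}, where $C_0$ is a sufficiently large universal constant.

\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{$L$, $D$, $r$, $n$}
\KwOut{Estimates $\hat x_1,\dots,\hat x_n$}
Compute $F$ and $\bar J$ as in \eqref{eq:Jbar}, and set $\gamma=C_0\Lambda^2n\bar J/r$\;
\textbf{Initialize:} $G=0$ and $\Pi=0$ in $\Real^{m\times m}$\;
\For{$t=1,\dots,n$}{
Set $z_t=Fy_t$ and $G\leftarrow G+z_tz_t^T$\;
\While{$\Vert(I-\Pi)G(I-\Pi)\Vert>9\gamma$}{$\Pi\leftarrow\Pi+uu^T$, where $u$ is a top unit eigenvector of $(I-\Pi)G(I-\Pi)$\;}
Output $\hat x_t=\Pi z_t$, with its entries clipped to $[-1,1]$\;}
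\caption{Online completion by filtering and projection}\label{alg:online}
\end{algorithm}

The algorithm stores $O(m^2)$ numbers. It computes one top eigenvector per column, and at most $m$ further ones over the whole run. As usual, we treat real arithmetic and eigendecompositions as exact.

\section{ROBUSTIFICATION}
Now let up to $k$ ratings in every column be replaced by arbitrary values, where $k\in\{0,\dots,m\}$. Genuine ratings lie in $[-1,1]$, so we first clip every observed value to that interval. The remaining damage is measured by our third quantity,
\begin{equation}
N=\max\{\Vert f\Vert^2:\ f\in\cK,\ \Vert f\Vert_1\le k\}.\label{eq:N}
\end{equation}
Constant vectors show that $N\ge k^2/m$, and clearly $N\le k$. For $k\ge1$, rescaling $f$ gives the Nash-type inequality
\begin{equation}
\Vert f\Vert^2\le N\big(1+\En(f)+\Vert f\Vert_1^2/k^2\big)\qquad\text{whenever }\Vert f\Vert_\infty\le1.\label{eq:nash}
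\end{equation}

We do not try to locate the outliers. Instead we diffuse each column along the graph, for a time of order at most $N\log m$. Problem \eqref{eq:N} is not convex, but a suitable diffusion time can be found without solving it. Let $\kappa(\tau)$ be the sum of the $k^2$ largest entries of the heat kernel $e^{-\tau L}$, and consider the test
\begin{equation}
\min\{k,\kappa(\tau)\}\le2\tau.\label{eq:test}
\end{equation}
Every $\tau\ge k/2$ passes it, so Algorithm \ref{alg:robust} tries only $O(\log m)$ values.

\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{$L$, $D$, $r$, $n$, $k$}
\KwOut{Estimates $\hat x_1,\dots,\hat x_n$}
If $k=0$, set $\tau=0$. Otherwise let $\tau$ be the least of $1/m,2/m,4/m,\dots$ satisfying \eqref{eq:test}\;
Set $K=e^{-\tau L}$\;
Run Algorithm \ref{alg:online} on the clipped ratings, with $z_t=FKy_t$ in place of $Fy_t$\;
\caption{Robust online completion}\label{alg:robust}
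\end{algorithm}

\section{OPTIMALITY}\label{sec:opt}
We now compare these algorithms with the best possible ones. The model is as follows.
\begin{itemize}
\item \textbf{A1:} $X$ is an arbitrary element of $\cX$. The quantities $L,D,r,n,k$ are known.
\item \textbf{A2:} The ratings $Y_{it}\in[-1,1]$ are independent, with $\Ex Y_{it}=X_{it}$.
\item \textbf{A3:} The corrupted matrix $\widetilde Y$ differs from $Y$ in at most $k$ entries of each column. It may depend in any way on $X$, on $Y$ and on further randomness.
\item \textbf{A4:} The entry $\widetilde Y_{it}$ is observed when $\omega_{it}=1$, where the $\omega_{it}$ are Bernoulli$(p_i)$ variables, independent of each other and of $(Y,\widetilde Y)$.
\end{itemize}
Assumption A1 allows coherent and ill-conditioned matrices, and any order of the columns. A2 is the bounded-response model of \cite{kr}. A3 is the sparsity constraint of \cite{source}, and A4 says that the corruption takes place before the sampling.

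Let $R_{\rm b}$ be the infimum, over all estimators, of the supremum of $\Ex\Vert\widehat X-X\Vert_F^2$ over all matrices, rating distributions and corruptions allowed by A1--A4. Let $R_{\rm on}\ge R_{\rm b}$ be the same infimum over online estimators, for which $\hat x_t$ depends only on the observations in the first $t$ columns.

\begin{thm}\label{thm:batch}
Assume A1--A4. For every weighted graph and all sampling probabilities,
\[
R_{\rm b}\ \ge\ c\,n\Big(\Phi+\frac{\Psi}{\log(2r)}+N\Big).
\]
If the sampling is uniform, then also $R_{\rm b}\le C\,n(\Phi+\Psi+N)$.
\end{thm}

\begin{thm}\label{thm:online}
Assume A1--A4, and suppose that the sampling is uniform or that $k=0$. For every weighted graph, Algorithm \ref{alg:robust} satisfies
\[
\Ex\sum_{t=1}^n\Vert\hat x_t-x_t\Vert^2\ \le\ C\,n\big(\Lambda^3(\Phi+\Psi)+N\log m\big).
\]
Its error is therefore at most $C\Lambda^3\log(2r)\,R_{\rm b}$. Some logarithmic loss is necessary: if $L=0$, $D=I$, $r=1$, $k=0$ and $m=n$, then $R_{\rm on}\ge c\,R_{\rm b}\log n$.
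\end{thm}

By \eqref{eq:Theta}, low rank multiplies the effective sampling rate by $n/r$, at a price of at most $r/p$ per column. The estimator behind the upper bound of Theorem \ref{thm:batch} uses exhaustive search, while Theorem \ref{thm:online} gives up logarithms in exchange for polynomial time and online operation. We do not close the $\log(2r)$ gap, and we prove no upper bound when outliers and non-uniform sampling occur together.

We use two published estimates. The first is the matrix Bernstein inequality \cite[Theorem 1.6]{tropp}. If $A_j$ are independent centered $m\times n$ matrices with $\Vert A_j\Vert\le b$, and both $\sum_j\Ex A_jA_j^T$ and $\sum_j\Ex A_j^TA_j$ have norm at most $v$, then
\begin{equation}
\Prob\Big(\Big\Vert\sum_jA_j\Big\Vert\ge u\Big)\le(m+n)\exp\Big(-\frac{u^2/2}{v+bu/3}\Big).\label{eq:bern}
\end{equation}
The second is \cite[Lemma 3.1]{candes}: for $\epsilon\le1$, the $d\times n$ matrices of rank at most $\rho$ and unit Frobenius norm have an $\epsilon$-net of size at most $(9/\epsilon)^{(d+n+1)\rho}$.

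For the upper bounds we may assume, after clipping, that $|\widetilde Y_{it}|\le1$. Each column $s_t$ of $S=\widetilde Y-Y$ then has at most $k$ nonzero entries, of magnitude at most $2$, and
\begin{equation}
y_t=D^{1/2}(x_t+s_t)+\xi_t,\qquad
\xi_{it}=\sqrt{p_i}\,(Y_{it}-X_{it})+\frac{\omega_{it}-p_i}{\sqrt{p_i}}\,\widetilde Y_{it},\label{eq:noise}
\end{equation}
with $\xi_{it}=0$ when $p_i=0$. Thus $\Xi=[\xi_1,\dots,\xi_n]$ is a sum of two parts. Each part has independent centered entries of variance at most $1$ and magnitude at most $2/\sqrt{p_i}$; for the second part this holds conditionally on $\widetilde Y$.

\subsection{LOWER BOUNDS}
Let $\theta$ have independent coordinates with density $\cos^2(\pi\theta_j/2)$ on $[-1,1]$. In this subsection all ratings take the values $\pm1$.

\begin{lem}\label{lem:vt}
Let $B$ be a matrix with $m$ rows, each of norm at most $1$. Let $x=\frac12\varphi(B\theta)$, where either $\varphi=\sin$, or $\varphi$ is the identity and the columns of $B$ have disjoint supports. Any estimator based on $q$ independently rated and sampled columns with mean $x$ satisfies
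\[
\Ex\Vert\hat x-x\Vert^2\ge\frac{c\,\Vert B\Vert_F^2}{1+q\Vert B^TDB\Vert}.
\]
\end{lem}

\emph{Proof.} In both cases $\Vert x\Vert_\infty\le1/2$. Let $\eta$ be the gradient in $\theta$ of the logarithm of the joint density of $\theta$ and the data. This density vanishes on the boundary of the cube, so integration by parts gives $\Ex[(\hat x_i-x_i)\eta_j]=\Ex[\partial x_i/\partial\theta_j]$. Since $\Ex\cos((B\theta)_i)\ge1-\Ex(B\theta)_i^2/2\ge1/2$, we obtain
\[
\Ex\langle\hat x-x,B\eta\rangle=\tfrac12\sum_{i,j}B_{ij}^2\,\Ex\varphi'((B\theta)_i)\ge\tfrac14\Vert B\Vert_F^2 .
\]
The prior has Fisher information $\pi^2I$, so
\[
\Ex\,\eta\eta^T=\pi^2I+q\sum_ip_i\,\Ex\frac{\nabla x_i\nabla x_i^T}{1-x_i^2}\preceq\pi^2I+\frac q3B^TDB.
\]
Hence $\Ex\Vert B\eta\Vert^2\le(\pi^2+q\Vert B^TDB\Vert)\Vert B\Vert_F^2$, and the Cauchy--Schwarz inequality completes the proof. \qedsymbol

The sine enforces the bound on the entries without increasing the energy, which is why no logarithm is lost. It does not preserve low rank, however. For the coefficient term we therefore need disjointly supported columns.

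\begin{lem}\label{lem:round}
There is a matrix $B\in[0,1]^{m\times r}$ with disjointly supported columns such that $\Vert B^TDB\Vert\le1$, $\En(B\theta)\le1$ for all $\theta\in[-1,1]^r$, and $\Vert B\Vert_F^2\ge c\Psi/\log(2r)$.
\end{lem}

\emph{Proof.} Let $\Sigma$ attain \eqref{eq:Psi}. Write $\Sigma_{il}=\sigma_i\sigma_l\rho_{il}$, where $0\le\sigma_i\le1$ and $\rho$ is the covariance of a vector $g$ of standard Gaussian variables. Choose $a>0$ with $\Prob(|g_1|>a)=1/(2r)$, so that $a^2\le2\log(2r)$, and put
\[
\chi(u)=\min\{1,(a+1)(|u|-a)_+\},\qquad v(i)=\sigma_i\chi(g_i).
\]
The Gaussian hazard rate at $u\ge0$ is at most $u+1$, which gives $\Prob(\chi(g_1)=1)\ge e^{-2}/(2r)$.

If a function $h$ has coefficients $h_j$ in the orthonormal Hermite basis, then $\Ex h(g_i)h(g_l)=\sum_jh_j^2\rho_{il}^j$. We use this twice. First, $1-\rho^j\le j(1-\rho)$ gives $\Ex(\chi(g_i)-\chi(g_l))^2\le2(1-\rho_{il})\Ex\chi'(g_1)^2$. Therefore
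\begin{align*}
\Ex(v(i)-v(l))^2&=(\sigma_i-\sigma_l)^2\Ex\chi(g_1)^2+\sigma_i\sigma_l\Ex(\chi(g_i)-\chi(g_l))^2\\
&\le\frac{(a+1)^2}{2r}(\Sigma_{ii}+\Sigma_{ll}-2\Sigma_{il}),
\end{align*}
and $\Ex\En(v)\le(a+1)^2/(2r)$. Second, the indicator of $\{|u|>a\}$ is even, so
\begin{equation}
\Prob(|g_i|>a,\ |g_l|>a)\le\frac1{4r^2}+\frac{\rho_{il}^2}{2r}.\label{eq:pair}
\end{equation}

Take independent copies $v_1,\dots,v_r$ of $v$, and set $u_j=(v_j-\max_{l\ne j}v_l)_+$, with an empty maximum read as $0$. These vectors have disjoint supports. Across any edge at most two of them change, each by at most twice the largest change among the $v_l$. So $E_0=\sum_j\En(u_j)$ satisfies $\Ex E_0\le8r\,\Ex\En(v)\le C\log(2r)$.

Let $\mu_j=\Vert u_j\Vert^2$ and $\nu_j=u_j^TDu_j$. We have $u_j(i)=\sigma_i$ with probability at least $e^{-2}/(4r)$, and $0\le u_j\le v_j$. Hence $c\Psi/r\le\Ex\mu_j\le\Psi/r$. By \eqref{eq:pair} and the constraints in \eqref{eq:Psi},
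\[
\Ex\,\mu_j\nu_j\le\frac{\Psi\tr(D\Sigma)}{4r^2}+\frac{\tr(\Sigma D\Sigma)}{2r}\le\frac\Psi r .
\]
The Cauchy--Schwarz inequality now gives $\Ex[\mu_j/(1+\nu_j)]\ge(\Ex\mu_j)^2/\Ex[\mu_j(1+\nu_j)]\ge c\Psi/r$. Comparing expectations, some outcome satisfies
\[
\sum_j\frac{\mu_j}{1+\nu_j}\ge\frac{c\Psi}{\log(2r)}(1+2E_0).
\]
For that outcome, let the $j$-th column of $B$ be $u_j/\sqrt{(1+\nu_j)(1+2E_0)}$. The bound on $\Vert B\Vert_F^2$ follows, and $B^TDB$ is diagonal with entries at most $1$. Each edge meets at most two supports, so $\En(B\theta)\le2E_0/(1+2E_0)\le1$. \qedsymbol

\emph{Proof of the lower bound in Theorem \ref{thm:batch}.} It suffices to give a prior on $\cX$ for each of the three terms.

(i) Let $\Sigma$ attain \eqref{eq:Phi}. Write $\Sigma=BB^T$, and multiply $B$ on the right by an orthogonal matrix so that $B^TLB$ is diagonal. Then $\En(B\theta)\le\tr(L\Sigma)\le1$ on the whole cube, so $\frac12\sin(B\theta)\in\cK$. Draw $r$ such vectors independently, repeat each $q=\lfloor n/r\rfloor$ times, and set the remaining columns to zero. Different groups carry no information about each other, and $q\Vert B^TDB\Vert\le1$. By Lemma \ref{lem:vt}, each of the $rq\ge n/2$ random columns has expected error at least $c\Phi$.

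(ii) Take $B$ from Lemma \ref{lem:round}, and let $x_t=\frac12B\theta^{(t)}$ with independent $\theta^{(t)}$. This matrix lies in $\cX$. Lemma \ref{lem:vt} with $q=1$ gives error at least $c\Psi/\log(2r)$ in each column.

(iii) Let $k\ge1$, let $f$ attain \eqref{eq:N}, and let the columns be $0$ or $f$, independently and with equal probabilities. Ratings with mean $f$ can be coupled with independent fair signs so that the expected number of disagreements is $\Vert f\Vert_1/2\le k/2$. When $x_t=f$, the adversary substitutes the fair signs if this needs at most $k$ changes, which happens with probability at least $1/2$. The two possible laws of the observed column are then within total variation distance $1/2$. Since $\Vert\hat x\Vert^2+\Vert\hat x-f\Vert^2\ge N/2$ for every $\hat x$, each column has expected error at least $N/8$. \qedsymbol

\subsection{THE BATCH UPPER BOUND}
Here $D=pI$. The main step is a test between two candidates that withstands the outliers.

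\begin{lem}\label{lem:test}
For all $X_0,X_1\in\cX$ there is a statistic $T(X_0,X_1)=-T(X_1,X_0)$ with the following property. If $\delta>0$, $\delta^2\ge nN$, $\Vert X-X_0\Vert_F\le\delta$ and $\Vert X_1-X_0\Vert_F\ge64\delta$, then
\[
\Prob\big(T(X_0,X_1)\ge0\big)\le C\exp\big(-cp\Vert X_1-X_0\Vert_F^2\big).
\]
\end{lem}

\emph{Proof.} Let $\Delta=X_1-X_0$, with columns $\Delta_t\in2\cK$. If $k=0$, put $U=\Delta$. Otherwise let the column $u_t$ of $U$ be $\Delta_t$ clipped to $[-a_t,a_t]$, where $a_t=\Vert\Delta_t\Vert^2/(64k)$.

The excess $h_t=(|\Delta_t|-a_t)_+$ lies in $2\cK$. The inequality $(b-a)_+\le b^2/(4a)$ gives $\Vert h_t\Vert_1\le16k$. Thus $h_t/16$ is feasible in \eqref{eq:N}, and $\Vert h_t\Vert^2\le256N$. Also $\langle u_t,\Delta_t\rangle\ge\Vert u_t\Vert^2\ge\Vert\Delta_t\Vert^2/2-\Vert h_t\Vert^2$, and $|\langle u_t,s_t\rangle|\le2ka_t$. Summing over $t$,
\[
\langle U,\Delta\rangle\ge\tfrac12\Vert\Delta\Vert_F^2-256nN,\qquad|\langle U,S\rangle|\le\tfrac1{32}\Vert\Delta\Vert_F^2 .
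\]
Both inequalities are trivial when $k=0$. Define
\[
T(X_0,X_1)=\big\langle U,\ p^{-1/2}[y_1,\dots,y_n]-\tfrac12(X_0+X_1)\big\rangle ,
\]
which is antisymmetric. By \eqref{eq:noise}, the hypotheses, and $\Vert U\Vert_F\le\Vert\Delta\Vert_F$,
\[
T=-\tfrac12\langle U,\Delta\rangle+\langle U,X-X_0\rangle+\langle U,S\rangle+p^{-1/2}\langle U,\Xi\rangle
\le-\tfrac18\Vert\Delta\Vert_F^2+p^{-1/2}\langle U,\Xi\rangle .
\]
Each of the two parts of the last term is a sum with variance at most $\Vert\Delta\Vert_F^2/p$ and summands bounded by $4/p$. The scalar Bernstein inequality finishes the proof. \qedsymbol

\emph{Proof of the upper bound in Theorem \ref{thm:batch}.} Fix $P>0$. The program defining $\Theta(P)$ is strictly feasible. By duality there are $Q\succeq0$, a diagonal $V\succeq0$ and $\lambda\ge0$ with
\[
Q+V+\lambda L\succeq I,\qquad\tr Q/P+\tr V+\lambda=\Theta(P).
\]
Let $\Pi$ project onto the eigenvectors of $V+\lambda L$ with eigenvalue at most $1/2$, and let $d$ be its rank. Then $\Pi Q\Pi\succeq\Pi/2$, and so
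\begin{equation}
d\le2P\,\Theta(P),\qquad\Vert x-\Pi x\Vert^2\le2x^T(V+\lambda L)x\le2\Theta(P)\quad\text{for }x\in\cK.\label{eq:width}
\end{equation}

Put $h=1+\min\{dn,\,2r(d+n+1)\}$ and $\delta^2=C_1(n\Theta(P)+nN+h/p)$, with $C_1$ a large constant. Let $\cN$ be a maximal subset of $\cX$ with pairwise Frobenius distances greater than $\delta$. By \eqref{eq:width}, $\Pi$ moves each element of $\cX$ by at most $\delta/4$, so the projected points are $\delta/2$-separated. Their differences can be identified with $d\times n$ matrices of rank at most $2r$. Apply the net bound of \cite{candes}, together with a net for the norm, or the volume bound in $\Real^{dn}$. For $b\ge1$ we find that at most $(Cb)^h$ points of $\cN$ lie within distance $b\delta$ of any given one.

For $X_0\in\cN$ define
\[
\varrho(X_0)=\max\{\Vert X_1-X_0\Vert_F:\ X_1\in\cN,\ T(X_0,X_1)\ge0\},
\]
and let $\widehat X$ minimize $\varrho$ over $\cN$. Take $X_0\in\cN$ within distance $\delta$ of $X$. By antisymmetry, $\Vert\widehat X-X_0\Vert_F\le\max\{\varrho(\widehat X),\varrho(X_0)\}=\varrho(X_0)$. Lemma \ref{lem:test}, a union bound over dyadic shells, and $p\delta^2\ge C_1h$ give
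\[
\Ex\varrho(X_0)^2\le(64\delta)^2+C\sum_{j\ge6}4^{j+1}\delta^2(C2^{j+1})^h e^{-cC_14^jh}\le C\delta^2 .
\]
Hence $R_{\rm b}\le C\delta^2$.

The choice $P=pn/r$ gives $R_{\rm b}\le Cn(\Phi+r/p+N)$. The choice $P=p$ gives $R_{\rm b}\le Cn(\Theta(p)+N)+C/p$. Here the last term can be dropped, because $R_{\rm b}\le nm$ and multiples of $\mathbf 1\mathbf 1^T$ show that $\Theta(p)\ge\min\{m,1/p\}$. By \eqref{eq:Theta}, the smaller of the two bounds is at most $Cn(\Phi+\Psi+N)$. \qedsymbol

\subsection{THE ONLINE UPPER BOUND}
We need one lemma for each of the filter, the diffusion and the projection.

\begin{lem}\label{lem:filter}
For all sampling probabilities, $\min_FJ(F)\le4(\Phi+\Psi)$.
\end{lem}

\emph{Proof.} The value $J(F)$ is the maximum of
\[
\tr\big((I-FD^{1/2})\Sigma(I-FD^{1/2})^T\big)+\tr(F\Gamma F^T),\qquad\Gamma=Q+\frac rn\big(I+\diag(q_i/p_i)\big),
\]
over $\Sigma\in\cS$, matrices $0\preceq Q\preceq I$ with $\tr Q\le r$, and probability vectors $q$ supported on $\{i:p_i>0\}$, with $0/0$ read as $0$. This expression is convex in $F$ and affine in $(\Sigma,Q,q)$, which ranges over a compact convex set. By the minimax theorem it suffices to bound its minimum over $F$ for fixed $(\Sigma,Q,q)$.

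Put $A=D^{1/2}\Sigma D^{1/2}$. The minimum is $\tr\Sigma'$, where $\Sigma'=\Sigma-\Sigma D^{1/2}(A+\Gamma)^{-1}D^{1/2}\Sigma$. We have $0\preceq\Sigma'\preceq\Sigma$, so $\Sigma'\in\cS$, and
\[
D^{1/2}\Sigma'D^{1/2}=\Gamma-\Gamma(A+\Gamma)^{-1}\Gamma\preceq\Gamma .
\]
Write $\Sigma'=BB^T$, with rows $b_i^T$, and consider $B^TDB=\sum_ip_ib_ib_i^T$. The terms with $q_i>p_i$ have total trace at most $1$. The sum of the other terms has the same nonzero eigenvalues as the corresponding principal submatrix of $D^{1/2}\Sigma'D^{1/2}$, which is dominated by that of $Q+(2r/n)I$. The eigenvalues $\beta_j$ of $B^TDB$ therefore satisfy
\[
\beta_j\le4,\qquad\sum_j(\beta_j-2r/n)_+\le r+1\le2r .
\]
In particular, those exceeding $4r/n$ have sum at most $4r$. Let $R$ project onto their eigenvectors. Then $BRB^T/4$ is feasible in \eqref{eq:Psi}, and $B(I-R)B^T/4$ is feasible in \eqref{eq:Phi}. Their traces add up to $\tr\Sigma'/4$. \qedsymbol

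\begin{lem}\label{lem:heat}
The time chosen by Algorithm \ref{alg:robust} satisfies $\tau\le800N\log m$. If $x\in\cK$ and $s$ has at most $k$ nonzero entries, each of magnitude at most $2$, then
\[
K(x+s)\in3\cK,\qquad\Vert K(x+s)-x\Vert^2\le15\tau .
\]
\end{lem}

\emph{Proof.} We may assume $k\ge1$. The matrix $K$ is symmetric and stochastic, and $0\preceq K\preceq I$. By \eqref{eq:test}, $s^TKs\le4\min\{k,\kappa(\tau)\}\le8\tau$. Expanding in eigenvectors of $L$ gives
\[
\Vert Ks\Vert^2\le8\tau,\qquad\En(Ks)\le\frac{s^TKs}{e\tau}\le3,\qquad\Vert Kx-x\Vert^2\le\tau\En(x)\le\tau .
\]
Since $Kx\in\cK$ and $\Vert Ks\Vert_\infty\le2$, the two displayed claims follow.

It remains to show that every $\tau\ge400N\log m$ passes \eqref{eq:test}; as $N\ge1/m$, this bounds the chosen time. If $N>k/512$, then $k\le2\tau$. So assume $N\le k/512$, and put $s_0=k^2/(128N)$. Call a vector \emph{small} if it is nonnegative and has at most $s_0$ nonzero entries.

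(i) Let $(\rho_a)$ be a finite family of small vectors with $\sum_a\rho_a(i)^2\le1$ for all $i$. Put $A=\sum_a\Vert\rho_a\Vert^2$ and $E_0=\sum_a\En(\rho_a)$. We claim that
\begin{equation}
A\le256N(1+E_0).\label{eq:vector}
\end{equation}
We may assume that $\beta=256N/A<1$. For $l\ge1$ let $b_{al}=\min\{1,(2^l\rho_a-1)_+\}$. Select each $b_{al}$ independently with probability $\beta4^{-l}$. Let $f$ be the entrywise maximum of the selected vectors, or zero if there are none.

The layers $2^{-l}b_{al}$ sum to $\rho_a$, and their increments along an edge have a common sign. The energy of a maximum is at most the sum of the energies. Hence $\Ex\En(f)\le\beta E_0$.

Next, $\sum_l4^{-l}b_{al}(i)\le2\rho_a(i)^2$ and $\Vert b_{al}\Vert_1\le s_0$. The sum of the $\ell_1$ norms of the selected vectors thus has mean at most $2\beta A$ and variance at most $2\beta As_0$. It follows that $\Ex\Vert f\Vert_1^2\le4(\beta A)^2+2\beta As_0$.

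Finally, whenever $\rho_a(i)>0$ there is an $l$ with $b_{al}(i)=1$ and $4^{-l}\ge\rho_a(i)^2/16$. So $\Prob(f(i)=1)\ge\beta\sum_a\rho_a(i)^2/32$, and $\Ex\Vert f\Vert^2\ge\beta A/32$.

Take expectations in \eqref{eq:nash} and substitute $\beta A=256N$:
\[
8N\le N\Big(1+\beta E_0+\frac{(512N)^2}{k^2}+\frac{512Ns_0}{k^2}\Big)\le N(6+\beta E_0).
\]
Thus $\beta E_0\ge2$, that is, $A\le128NE_0$. This proves \eqref{eq:vector}.

(ii) Consider the convex cone generated by the matrices $\rho\rho^T$ with $\rho$ small. By \eqref{eq:vector}, $\tr((I-256NL)\Sigma)\le256N$ for all $\Sigma$ in this cone with $\Sigma_{ii}\le1$. These constraints hold strictly at $\Sigma=0$. Lagrange duality therefore gives a diagonal $V\succeq0$ such that
\begin{equation}
\tr V\le256N,\qquad\Vert\rho\Vert^2\le\rho^TH\rho\ \text{ for all small }\rho,\qquad\text{where }H=256NL+V.\label{eq:potential}
\end{equation}

(iii) The vector $g(u)=e^{-uH}e_i$ is nonnegative, with $\Vert g\Vert_1\le1$. So $\rho=(g-1/s_0)_+$ is small, and \eqref{eq:potential} gives
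\[
\Vert g\Vert^2\le\Vert\rho\Vert^2+2/s_0\le\rho^TH\rho+2/s_0\le g^THg+2/s_0 .
\]
As $\frac{d}{du}\Vert g\Vert^2=-2g^THg$, we get $\Vert g(u)\Vert^2\le2/s_0+e^{-2u}$. By the Cauchy--Schwarz inequality at time $u/2$, all entries of $e^{-uH}$ are at most $2/s_0+e^{-u}$.

Now set $u=\tau/(256N)\ge\log m$. By Duhamel's formula,
\[
e^{-\tau L}-e^{-uH}=\int_0^ue^{-256N(u-v)L}\,V\,e^{-vH}\,dv .
\]
This matrix has nonnegative entries, whose sum is at most $u\tr V\le\tau$. Using $k^2/m\le N$, we conclude that $\kappa(\tau)\le\tau+k^2(2/s_0+1/m)\le\tau+257N\le2\tau$. \qedsymbol

The last lemma is deterministic, so the dependence of the subspace on the current column causes no difficulty.

\begin{lem}\label{lem:proj}
Suppose that $[z_1,\dots,z_n]=M+E$ with $\Vert E\Vert^2\le\gamma$. Let $m_t$ be the $t$-th column of $M$, and let $\Pi_t$ be the projection used for the $t$-th output of Algorithm \ref{alg:online}. Then
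\[
\sum_t\Vert\Pi_tz_t-m_t\Vert^2\le21\gamma\ell,\qquad\text{where }\ell=\log\det(I+M^TM/\gamma).
\]
\end{lem}

\emph{Proof.} Let $M_t$ and $Z_t$ consist of the first $t$ columns of $M$ and of $[z_1,\dots,z_n]$. Put
\[
a_t=m_t^T(M_{t-1}M_{t-1}^T+\gamma I)^{-1}m_t=\min_w\big\{\Vert w\Vert^2+\Vert m_t-M_{t-1}w\Vert^2/\gamma\big\},
\]
so that $\sum_t\log(1+a_t)=\ell$. We follow the potential $\log\det(I+M_t^T(I-\Pi)M_t/\gamma)$, which starts at zero and is never negative. The variational formula shows that replacing $M$ by $(I-\Pi)M$ cannot increase $a_t$. The arrival of column $t$ therefore raises the potential by at most $\log(1+a_t)$.

Suppose that $u$ is added to the subspace. It is a top left singular vector of $(I-\Pi)Z_t$, with singular value $\sigma>3\sqrt\gamma$. Hence $v=M_t^Tu$ has norm at least $2\sigma/3$, while $\Vert(I-\Pi)M_t\Vert\le4\sigma/3$. The determinant is multiplied by
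\[
1-v^T\big(\gamma I+M_t^T(I-\Pi)M_t\big)^{-1}v\le1-\frac{4/9}{1/9+16/9}=\frac{13}{17}<e^{-1/4}.
\]
So $\Pi_n$ has rank at most $4\ell$. The subspaces are nested, which gives
\[
\sum_t\Vert\Pi_t(z_t-m_t)\Vert^2\le\Vert\Pi_nE\Vert_F^2\le4\gamma\ell .
\]
When the inner loop stops, $\Vert(I-\Pi_t)M_t\Vert\le4\sqrt\gamma$, so $(I-\Pi_t)(M_tM_t^T+\gamma I)(I-\Pi_t)\preceq17\gamma I$. Consequently
\[
\Vert(I-\Pi_t)m_t\Vert^2\le17\gamma\,m_t^T(M_tM_t^T+\gamma I)^{-1}m_t=\frac{17\gamma a_t}{1+a_t}\le17\gamma\log(1+a_t).
\]
Sum over $t$ and add the two orthogonal contributions. \qedsymbol

\emph{Proof of Theorem \ref{thm:online}.} In both cases of the theorem, $K$ commutes with $D$. By \eqref{eq:noise},
\[
z_t=FD^{1/2}\bar x_t+FK\xi_t,\qquad\text{where }\bar x_t=K(x_t+s_t).
\]
Lemma \ref{lem:heat} and the first term of \eqref{eq:J} give $\Vert\bar x_t-x_t\Vert^2\le15\tau$ and $\Vert FD^{1/2}\bar x_t-\bar x_t\Vert^2\le9\bar J$.

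Let $Q$ project onto the top $\min\{r,m\}$ left singular vectors of $F$. Put $F'=(I-Q)FK$, $E=F'\Xi$ and $M=[z_1,\dots,z_n]-E$. Since $\Ex\Vert QFK\xi_t\Vert^2\le4\Vert F\Vert_{(r)}^2\le4\bar J$, we have
\begin{equation}
\Ex\Vert M-X\Vert_F^2\le Cn(\bar J+\tau).\label{eq:MX}
\end{equation}

Let $v=n\bar J/r$. The remaining terms of \eqref{eq:J} give
\[
n\Vert F'\Vert^2\le v,\qquad\Vert F'\Vert_F^2\le v,\qquad\Vert F'e_i\Vert^2\le p_iv\quad\text{when }p_i>0 .
\]
For the last bound, either $K=I$, or all $p_i$ are equal and $Ke_i$ is a convex combination of coordinate vectors. Apply \eqref{eq:bern}, with $b=2\sqrt v$, to the two parts of $E=\sum_{i,t}\xi_{it}F'e_ie_t^T$. For large $C_0$, the event $\Vert E\Vert^2\le\gamma$ fails with probability at most $1/(mn)$. The outputs are clipped, so its failure adds at most $4$ to the expected error.

Because $X$ has rank at most $r$, the singular values satisfy $\sigma_{r+j}(M)\le\sigma_j(M-X)$. They also satisfy $\sigma_j(M)\le\sqrt{mn}+\sigma_j(M-X)$. Hence
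\[
\ell\le r\log(1+2mn/\gamma)+3\Vert M-X\Vert_F^2/\gamma .
\]
We have $\gamma\ge1$, and clipping does not increase the error. On the event $\Vert E\Vert^2\le\gamma$, Lemma \ref{lem:proj} therefore gives
\[
\sum_t\Vert\hat x_t-x_t\Vert^2\le C\gamma r\Lambda+C\Vert M-X\Vert_F^2 .
\]
By \eqref{eq:MX}, the expected error is at most $Cn(\Lambda^3\bar J+\tau)$. Lemma \ref{lem:filter} and $\Psi\ge1$ give $\bar J\le6(\Phi+\Psi)$, and Lemma \ref{lem:heat} bounds $\tau$. The comparison with $R_{\rm b}$ follows from the lower bound in Theorem \ref{thm:batch}.

In the final instance of the theorem, $\Phi=\Psi=1$ and $N=0$, so $R_{\rm b}\le Cn$. Let every column equal the same random vector $\frac12\sin\theta$. Lemma \ref{lem:vt}, with $B=I$ and $q=t$, shows that an online estimator has expected error at least $cn/(1+t)$ at time $t$. Summing gives $R_{\rm on}\ge cn\log n$. \qedsymbol

\section{EXAMPLES}
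We evaluate the three terms on some simple graphs, with uniform sampling throughout.

\subsection{NO GRAPH}
If $L=0$, then $\Theta(P)=m\min\{1,1/P\}$ and $N=k$. The upper bound of Theorem \ref{thm:batch} has order $\min\{mn,r(m+n)/p\}+nk$, which is the familiar form of the rate for robust completion.

\subsection{COMMUNITIES}
The synthetic ratings of \cite{source} use a disjoint union of cliques. Take $b$ cliques, of sizes $m_1,\dots,m_b$, weighted so that all nonzero eigenvalues of $L$ equal $\lambda$. Averaging over each clique preserves the constraints in \eqref{eq:Theta} and \eqref{eq:N}, and lowers either objective by at most $1/\lambda$. So, up to an additive $1/\lambda$,
\[
\Theta(P)=\sum_{j=1}^b\min\{m_j,1/P\},\qquad
N=\max\Big\{\sum_jm_ja_j^2:\ 0\le a_j\le1,\ \sum_jm_ja_j\le k\Big\}.
\]
For equal sizes these expressions have order $\min\{m,b/P\}$ and $\min\{k,k^2b/m\}$.

Now take $\lambda=1$ and $b=\sqrt m$, with $m$ a fourth power. Compare $b$ equal cliques with one large clique and $b-1$ isolated vertices. The two Laplacians have the same spectrum. For $n=r=1$, $p=m^{-1/2}$ and $k=0$, the minimax error has order $m$ on the first graph and $\sqrt m$ on the second. For $n=m$, $r=p=1$ and $k=m^{1/4}$, the ranking is reversed: the error per column has order $1$ on the first and $m^{1/4}$ on the second. No formula in the eigenvalues alone can therefore give the rate on all graphs, even up to logarithms.

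\subsection{THE CYCLE}
Give each edge of the $m$-cycle weight $m$, so that $\cK$ is a discretized Sobolev ball. The $j$-th nonzero eigenvalue has order $j^2/m$, which gives $\Theta(P)\le d/P+Cm/d^2$ for $1\le d\le m$. For $1\le Pm\le m^3$, a multiple of the projection onto the lowest $d\asymp(Pm)^{1/3}$ frequencies matches this bound. Hence $\Theta(P)\asymp m(Pm)^{-2/3}$.

If $f\in\cK$ has $\Vert f\Vert_\infty=a$, then $|f|\ge a/2$ on at least $a^2m/4$ vertices. So $\Vert f\Vert_1\le k$ forces $a\le2(k/m)^{1/3}$, and $\Vert f\Vert^2\le ak\le2m(k/m)^{4/3}$. A tent function attains this order. For $pm\ge1$ and $pn/r\le m^2$, the batch minimax error per entry thus has order
\[
\Big(\frac r{pmn}\Big)^{2/3}+\min\Big\{(pm)^{-2/3},\ \frac r{pm}\Big\}+\Big(\frac km\Big)^{4/3},
\]
up to the factor $\log(2r)$ in the middle term. This can tend to zero even when $pn\to0$, so that most rows are never observed.

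\end{document}
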